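# Stochastic Bandits Robust to Attacks through a Side Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed stochastic bandits over $T$ rounds in which an attacker receives a noisy signal about the pulled arm and then alters the rewards, subject to a total budget $C$. An uninformative signal gives the corruption model, and a perfect signal gives the attack model of Wang et al. (2024). We characterize the optimal regret for **every** signal channel.

For large unknown budgets, the answer is the attacker's ROC curve $\beta$. Any algorithm with attack-free regret $o(C)$ can be forced to regret $(1-o(1))\,T\beta(C/T)$. This is attainable within a factor $3+o(1)$, and with leading constant one for channels such as the Gaussian.

For arbitrary budgets, one variational quantity, the *concealment cost*, determines the whole trade-off between attack-free and attacked regret. A one-parameter algorithm attains this trade-off at all budgets simultaneously, losing logarithmic factors only in the attack-free term. The same quantity gives the minimax regret for a known budget, up to logarithmic factors.

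These results show that the separation between attack and corruption is governed by the attacker's false alarms.

## 1 Introduction

The literature on manipulated bandit feedback has two standard adversaries. A *corrupting* adversary alters the rewards without seeing the current arm (Lykouris et al., 2018). An *attacking* adversary sees the arm first (Jun et al., 2018). Wang et al. (2024) separate them in two ways. With a known budget $C$, corruption adds regret $\Theta(C)$ and attack adds $\Theta(KC)$. With an unknown budget, corruption still adds $O(C)$, while an attacker forces linear regret with a budget comparable to the algorithm's attack-free regret.

The two adversaries differ by one observation, which raises a question: **how well must the attacker see the arm for these separations to appear?** A click fraudster, for example, might infer the displayed item from timing or packet sizes, and sometimes infer it wrongly.

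**Stochastic MAB with a side channel.** When the learner pulls arm $k$, the attacker receives a signal drawn from a distribution $W_k$. It then alters the reward vector and pays for the largest alteration, whether or not it guessed correctly. We place no restriction on the channel $W=(W_1,\dots,W_K)$. The formal model is in §2.

**Contributions.** We introduce the concealment cost $\Gamma(R,B)$ of a channel. It measures the budget needed to inflict regret $R$ on a learner that accepts regret $B$ when there is no attack.

*Known channel case.* In §4 we design exploration to make the attacker's false alarms as expensive as possible. With a known budget, this gives the minimax regret up to logarithmic factors (Theorem 6). With an unknown budget, it gives the entire Pareto frontier (Theorem 8). If any algorithm has worst-case regret $\mathcal R(C)$ at budget $C$, then one tuning of ours has regret $O(\mathcal R(C)+\mathcal R(0)\log^{5/2}T)$ at every $C$.

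*Unknown channel case.* In §5 we show that Tsallis-INF has regret $O(\sqrt{KT}+T\beta(C/T))$ without knowing $W$ or $C$. Its regret is logarithmic in $T$ and linear in $C$ whenever the smallest gap exceeds $\beta(0)$, the detection rate available with no false alarms.

*Lower bounds.* In §3 we prove the corresponding lower bounds for all algorithms and all channels. They also show that $\beta(0)$ is the exact threshold for logarithmic regret.

**Table 1: Results overview for five channels.** The learner's attack-free regret is $\tilde O(B)$, where $B\ge\sqrt{KT}$. Regrets are capped at $T$, and constants and logarithms are omitted. The first two rows recover known results.

| Attacker's signal | Known $C$: regret added to $\sqrt{KT}$ | Unknown $C$: budget threshold | Unknown $C$: regret above the threshold |
|---|---|---|---|
| None (corruption) | $C$ | $B$ | $B+C$ |
| The arm (attack) | $KC$ | $B/K$ | $T$ |
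| Which of $M\ge2$ groups contains the arm | $MC$ | $B/M$ | $T$ |
| The arm with probability $\rho>0$, otherwise a blank | $C+\min\{KC,\rho T\}$ | $B/K$ | $B+C+\rho T$ |
| The arm, replaced by a uniform arm with probability $\varepsilon\in(0,\frac12]$ | $KC$ | $B/K$ | $KC/\varepsilon$ |

*Result separation between misses and false alarms.* Compare the last two rows. An attacker who sees the arm in 1% of the rounds, and is never wrong, forces linear regret with budget $O(B/K)$. An attacker whose signal is random in 1% of the rounds can add only $O(KC)$. Other channels give intermediate rates, including $C^\gamma T^{1-\gamma}$ for every $\gamma\in(0,1)$.

**Extended literature review.**

*Robustness against corruption.* Gupta et al. (2019) and Zimmert and Seldin (2021) obtain additive dependence on an unknown corruption level. A recent preprint (arXiv:2612.50118) combines this with the optimal asymptotic constant for Gaussian arms. Our unknown-budget algorithm borrows the epoch structure and the gap-estimate recursion of Gupta et al.

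*Robustness against attacks.* Hiding one good arm is a standard source of lower bounds (Bogunovic et al., 2021; He et al., 2022; Wang et al., 2024). Related impossibility results appear in Yang et al. (2020) and Rangi et al. (2022). He et al. identify the all-or-nothing behavior in the second row of Table 1. The closest comparison of the two adversaries beyond Wang et al. is by Liu et al. (2024) for linear bandits, sharpened by Di and Gu (2026). In these works the adversary sees the arm either perfectly or not at all. We know of no earlier regret characterization for the channels in between.

*Leakage and related tools.* Leaked actions or randomization have been studied in games (Alon et al., 2013) and in multi-agent learning dynamics (Tang et al., 2026). ROC curves are an established measure of leakage in privacy (Dong et al., 2022). Our exploration design resembles the max–min design of Mannor and Shamir (2011) for feedback graphs. The quadratic term in $\Gamma$ resembles the Motzkin–Straus (1965) formula for the independence number.

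## 2 Model: MAB with Side-Channel Attacks

There are $K\ge2$ arms and $T\ge K$ rounds. The reward vectors $X_t\in[0,1]^K$ are i.i.d. with unknown mean $\mu$. Let $k^*$ be an optimal arm and let $\Delta_k=\mu_{k^*}-\mu_k$. The channel consists of probability measures $W_1,\dots,W_K$ on a signal space $\mathcal S$.

**Procedure 1: Decision under side-channel attacks.** In each round $t$:

1. The learner pulls an arm $I_t$.
2. A signal $S_t\sim W_{I_t}$ and the vector $X_t$ are drawn independently.
3. The attacker sees $(S_t,X_t)$, chooses $\tilde X_t\in[0,1]^K$, and pays $c_t=\max_k|\tilde X_{k,t}-X_{k,t}|$.
4. The learner sees only $\tilde X_{I_t,t}$. The arm $I_t$ is then disclosed to the attacker.

The attacker may randomize, and it knows the instance, the algorithm and all earlier rounds. It has budget $C\in[0,T]$ if $\sum_t c_t\le C$ almost surely.

**Regret objective.** We use the pseudo-regret $\bar R_T=\mathbb E\sum_t\Delta_{I_t}$. For a given algorithm, $\mathcal R(C)$ is the supremum of $\bar R_T$ over instances and attackers with budget $C$. Every algorithm has $\mathcal R(0)=\Omega(\sqrt{KT})$ (Auer et al., 2002). Constants hidden in our theorems are universal.

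**Comparison with the corruption and attack models.** If all $W_k$ are equal, Procedure 1 is the corruption model. If $S_t=I_t$, the attacker need only alter the pulled arm, which gives the attack model.

**Two measures of a channel.** A *test* is a measurable function $\varphi:\mathcal S\to[0,1]$. Write $W_k\varphi=\int\varphi\,dW_k$, and write $W_q=\sum_kq_kW_k$ for a weight vector $q$. The *ROC curve* of the channel is
$$\beta(x)=\max_{j\ne k}\ \sup\{W_k\varphi:\ W_j\varphi\le x\},\qquad x\in[0,1].$$
It is the best detection rate at false-alarm rate $x$. Constant tests give $\beta(x)\ge x$.

For $R\in(0,T]$ and $B>0$, the *concealment cost* is
$$\Gamma(R,B)=\inf_{j,\pi,(\varphi_k)}\Big\{T\,W_j\bar\varphi+\frac{BT}{R}\,W_\pi\bar\varphi\Big\},\qquad \bar\varphi=\sum_k\pi_k\varphi_k. \tag{1}$$
The infimum ranges over arms $j$, distributions $\pi$ on the other arms, and tests satisfying $W_k\varphi_k=R/T$.

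To read (1), suppose the attacker hides a random arm $k\sim\pi$ by zeroing its reward with probability $\varphi_k(S_t)$. It pays during about $T$ pulls of the apparent leader $j$. It also pays during the $BT/R$ exploratory pulls that regret $B$ affords at gap $R/T$.

We invert $\Gamma$ in two ways, with $\sup\emptyset=0$:
$$F_B(C)=\sup\{R\in(0,T]:\Gamma(R,B)<C\},\qquad G(C)=\sup\{R\in(0,T]:\Gamma(R,R)<C\}.$$

**Lemma 1.**

1. *$\Gamma$ is nondecreasing in both arguments.*
2. *$B/(K-1)\le\Gamma(R,B)\le R+B$.*
3. *Suppose every nonempty arm set $A$ supports weights $w\ge0$ of total at most $D$ with $W_k\le W_w$ for all $k\in A$. Then $\Gamma(R,B)\ge B/(4D)$. This hypothesis holds with $D=\dim\operatorname{span}\{W_1,\dots,W_K\}$.*

Appendix A proves the lemma and derives Table 1.

## 3 Lower Bounds

We first bound the regret through $\Gamma$ and then give two sharper statements through $\beta$. They hold even if the learner knows $W$. The proofs are in Appendix B.

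### 3.1 A General Lower Bound

**Theorem 2.** *If $\Gamma(R,B)<C$, then every algorithm satisfies*
$$\mathcal R(0)>\frac{\min\{B,R\}}{256}\qquad\text{or}\qquad\mathcal R(C)\ge\frac R{128}.$$

Formula (1) ignores one possible defense. The learner could pull arms it knows to be bad, solely to trigger false alarms. The proof defeats this defense by removing the signals on which many of the tests fire together.

**Proposition 3.** *Every algorithm satisfies*
$$\mathcal R(C)=\Omega\big(\sqrt{KT}+G(C)\big)\qquad\text{and}\qquad \mathcal R(C)\ge\tfrac1{256}F_{256\mathcal R(0)}(C).$$

### 3.2 Two Lower Bounds from the ROC Curve

**Proposition 4 (Large budgets).** *For every algorithm and every $C>0$,*
$$\mathcal R(C)\ge\left(1-5\Big(\frac{\mathcal R(0)+2}{C}\Big)^{1/3}\right)T\beta(C/T).$$

**Proposition 5 (Small gaps).** *Let $0<\Delta<w<\beta(0)$. There are two fixed instances $\nu$ and $\mu$, where $\mu$ has smallest gap $\Delta$, with the following property. If an algorithm has attack-free regret $r$ on $\nu$, then an attack spending at most $2r/(w-\Delta)$ forces regret at least $\Delta\big(T/2-r/(w-\Delta)\big)$ on $\mu$.*

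Thus a guarantee polynomial in $\log T$ and $C$ cannot extend to gaps below $\beta(0)$.

## 4 Algorithms with Known Channel

Both algorithms take an input $B\ge\sqrt{KT\ln T}$, set $b=\lceil5B\rceil$, and stop at round $T$. They share two components. The proofs are in Appendix C.

*Blocks.* Let $n\in\mathbb R_+^K$ have integer sum $\ell$. A *block with allocation $n$* draws $\ell$ arms independently from $n/\ell$. For each arm with $n_k>0$, it returns
$$\hat\mu_k=\min\Big\{1,\ \frac1{n_k}\sum_{t\in\text{block}}\tilde X_{k,t}\mathbb 1\{I_t=k\}\Big\}.$$

*The draining design.* Take an arm $j$, a nonempty set $A\not\ni j$, a scale $d\in(0,1]$ and a number $m>0$. Let $q(j,A,d,m)$ be a distribution on $A$ that maximizes
$$v(q)=\inf\Big\{mW_j\varphi+\frac bd\,W_q\varphi:\ k\in A,\ W_k\varphi=d\Big\}. \tag{2}$$
This design maximizes the cost of biasing any arm of $A$ by $d$, given that $j$ is pulled $m$ times. A maximizer exists because $v$ is upper semicontinuous. For finite $\mathcal S$, computing it is a linear program. We write $u_A$ for the uniform distribution on $A$.

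### 4.1 PE-Drain: An Algorithm for a Known Budget

**Algorithm 2: PE-Drain.** Start with all arms in the candidate set $\mathcal A$. For $d=1,\frac12,\frac14,\dots$:

1. If $\mathcal A$ has one arm, pull it until the end. Otherwise choose any $j\in\mathcal A$ and let $A=\mathcal A\setminus\{j\}$.
2. Run a block with allocation $\frac bd\big(u_{\{j\}}+u_A+q(j,A,d,b/d)\big)$.
3. Keep the arms of $\mathcal A$ whose estimate is within $6d$ of the largest estimate.

**Theorem 6.** *With $B=\max\{2G(C),\sqrt{KT\ln T}\}$, PE-Drain satisfies*
$$\mathcal R(C)=O\Big(\big(\sqrt{KT\log T}+G(C)\big)\log T\Big).$$

By Proposition 3, the known-budget minimax regret is therefore $\tilde\Theta(\sqrt{KT}+G(C))$ for every channel. By Lemma 1, $G(C)$ is at most $4C$ times the rank of the channel. So the factor $K$ in $KC$ requires a channel of rank $\tilde\Omega(K)$.

**Proposition 7.** *The factor $\log T$ multiplying $G(C)$ cannot be improved in general. For all large $T$, there are a channel and a budget with $\sqrt{KT}+G(C)=O(C)$ for which every algorithm has $\mathcal R(C)=\Omega(C\log T)$.*

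### 4.2 Gap-Drain: An Algorithm for an Unknown Budget

When $C$ is unknown, eliminating an arm lets the attacker stop paying to hide it. The next algorithm keeps all arms and runs a draining design at every scale in every epoch.

**Algorithm 3: Gap-Drain.** Start with $\hat\mu=0$. For epochs $e=1,2,\dots$:

1. Let $j$ maximize $\hat\mu_j$. Set $g_k=\hat\mu_j-\hat\mu_k$ and $m_e=b2^e$.
2. For $d\in\mathcal D_e=\{1,\frac12,\dots,2^{-e}\}$, let $A_d=\{k\ne j:g_k\le32d\}$.
3. Form the allocation
$$n=\sum_{d\in\mathcal D_e:\,A_d\ne\emptyset}\frac bd\big(u_{A_d}+q(j,A_d,d,m_e)\big).$$
Its sum is less than $4m_e$. Add weight on $j$ to bring the sum to $5m_e$.
4. Run a block with this allocation and replace $\hat\mu$ by its output.

**Theorem 8.** *For every $B\ge\sqrt{KT\ln T}$, Gap-Drain satisfies, simultaneously for all $C$,*
$$\mathcal R(C)=O\big(B\log^2T+F_B(C)\big).$$

**Corollary 9 (Pareto frontier).** *Let $\mathcal R'(\cdot)$ be the worst-case regret of any algorithm on the channel $W$. With $B=\max\{256\mathcal R'(0),\sqrt{KT\ln T}\}$, Gap-Drain satisfies*
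$$\mathcal R(C)=O\big(\mathcal R'(C)+\mathcal R'(0)\log^{5/2}T\big)\qquad\text{for all }C.$$

## 5 Algorithms with Unknown Channel

For budgets much larger than the attack-free regret, an existing algorithm already suffices. We use the following result.

**Lemma 10 (Zimmert and Seldin, 2021, Theorem 1).** *Let reward vectors $Y_t\in[0,1]^K$ be chosen from past actions and the environment's own randomness. Let $\mathrm{Reg}=\max_k\mathbb E\sum_t(Y_{k,t}-Y_{I_t,t})$, and let $N_k$ count the pulls of arm $k$. Then Tsallis-INF has $\mathrm{Reg}=O(\sqrt{KT})$. If, in addition,*
$$\mathrm{Reg}\ge\sum_{k\ne k^*}a_k\,\mathbb EN_k-C'$$
*for some arm $k^*$, numbers $a_k\in(0,1]$ and $C'\ge0$, then $\mathrm{Reg}=O\big(\sum_{k\ne k^*}\log T/a_k+C'\big)$.*

Let $\bar\beta$ be the least concave majorant of $\beta$. The next theorem is proved in Appendix D.

**Theorem 11.** *For every channel and every $C>0$, Tsallis-INF satisfies*
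$$\mathcal R(C)\le T\bar\beta(C/T)+C+O(\sqrt{KT})\le3T\beta(C/T)+O(\sqrt{KT}).$$
*Suppose further that $\beta(0)<\delta<\Delta:=\min_{k\ne k^*}\Delta_k$. Then there is a finite $\lambda\ge0$, depending only on $W$ and $\delta$, such that $\beta(x)\le\delta+\lambda x$ for all $x$. For any such $\lambda$,*
$$\bar R_T=O\left(\frac{\Delta}{\Delta-\delta}\Big(\sum_{k\ne k^*}\frac{\log T}{\Delta_k-\delta}+(1+\lambda)C\Big)\right).$$

Together with Proposition 5, this makes $\beta(0)$ the exact gap threshold for logarithmic regret. If the $W_k$ are mutually absolutely continuous, then $\beta(0)=0$, and the guarantee covers every instance with a unique optimal arm.

**Remark 12 (Exact leading constants).** Fix the channel, let $\sqrt{KT}\ll C\ll T$, and consider algorithms with $\mathcal R(0)=o(C)$. Proposition 4 and Theorem 11 then agree to a factor $1+o(1)$ in the following cases.

* *Gaussian signals.* Let $W_k=\mathcal N(e_k,\sigma^2I)$, where $e_k$ is a standard basis vector. Then $\beta(x)=\Phi(\Phi^{-1}(x)+\sqrt2/\sigma)$, which is concave, with $\Phi$ the normal distribution function. The optimal regret is
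$$(1+o(1))\,T\beta(C/T)=C\exp\Big(\big(2/\sigma+o(1)\big)\sqrt{\ln(T/C)}\Big).$$
* *Power-law signals.* Let $W_1$ have distribution function $s^\gamma$ on $[0,1]$, with $0<\gamma<1$, and let the other $W_k$ be uniform. Then $x^\gamma\le\beta(x)\le\bar\beta(x)\le x^\gamma+x/\gamma$. The optimal regret is $(1+o(1))\,C^\gamma T^{1-\gamma}$.

**Remark 13 (Knowing the channel matters).** The channel that reveals only whether $I_t=k$ has rank two, so Theorem 6 gives regret $\tilde O(\sqrt{KT}+C)$. If the learner does not know $k$, regret $\Omega(\min\{KC,T\})$ is unavoidable. Indeed, on the perfect channel, the attack of Theorem 2 built from $\varphi_k(s)=(R/T)\mathbb 1\{s=k\}$ uses only this one bit.

**Conclusion Remark.** Corruption and attack are the endpoints of a family of models whose optimal regret is described by the concealment cost, and at large budgets by the ROC curve alone. We have not determined whether the factor $\log^2T$ in Theorem 8 can be lowered to $\log T$. The case in which the learner also observes the signal remains open.

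## References

- N. Alon, Y. Emek, M. Feldman, M. Tennenholtz. Adversarial leakage in games. *SIAM J. Discrete Math.*, 2013.
- *Asymptotically optimal Gaussian bandits with adaptive corruption.* arXiv:2612.50118.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.
- Q. Di, Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.
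- J. He, D. Zhou, T. Zhang, Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.
- H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.
- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.
- S. Mannor, O. Shamir. From bandits to experts: on the value of side-observations. *NeurIPS*, 2011.
- T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.
- A. Rangi, L. Tran-Thanh, H. Xu, M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*, 2022.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
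- M. Tang, M. Abdelgalil, J. I. Poveda. The deceptive bandit problem: exploratory coupling and the fragility of multi-agent learning. arXiv:2610.09120, 2026.
- X. Wang, J. Zuo, X. Liu, J. C. S. Lui, M. Hajiesmaili. Stochastic bandits robust to adversarial attacks. arXiv:2408.08859, 2024.
- L. Yang, M. Hajiesmaili, M. S. Talebi, J. C. S. Lui, W. S. Wong. Adversarial bandits with corruptions. *NeurIPS*, 2020.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Other Model Details: Computing the Concealment Cost

Throughout this appendix, $d=R/T$.

**Proof of Lemma 1.** *Part 1.* Monotonicity in $B$ is immediate. For $R'<R$, multiply the tests by $R'/R$. The first term of (1) does not increase, and the second is unchanged.

*Part 2.* We have $W_\pi\bar\varphi\ge\sum_k\pi_k^2d\ge d/(K-1)$. The constant tests $\varphi_k\equiv d$ give the upper bound.

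*Part 3.* Let $y=W_\pi\bar\varphi$ and $A=\{i:W_i\bar\varphi\le2y\}$. Markov's inequality gives $\pi(A)\ge\frac12$. With the weights $w$ for this set,
$$\frac d2\le\sum_{k\in A}\pi_kW_k\varphi_k\le W_w\bar\varphi\le2Dy.$$
Hence the second term of (1) is at least $B/(4D)$.

For the last claim, choose a basis of $\operatorname{span}\{W_k:k\in A\}$ from among these measures with the largest absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, each $W_k$ with $k\in A$ has coefficients in $[-1,1]$. It is therefore dominated by the sum of the basis measures. ∎

**Derivation of Table 1.** By Proposition 3 and Theorems 6 and 8, it suffices to invert the following estimates, together with Lemma 1(2).

* *No signal.* Every $W_i\varphi_k$ equals $d$, so $\Gamma=R+B$.
* *$M$ groups.* Since $W_\pi\varphi_k\ge d\,\pi(\text{group of }k)$, we have $\Gamma\ge B/M$. Conversely, let $\pi$ be uniform on one arm from each group not containing $j$, and let $\varphi_k$ be $d$ times the indicator of $k$'s group. This gives $\Gamma\le B/(M-1)$. The perfect channel is the case $M=K$.
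* *Blanks.* For $d\le\rho$, uniform $\pi$ and $\varphi_k(s)=(d/\rho)\mathbb 1\{s=k\}$ give $\Gamma=B/(K-1)$. For every $d$, the inequality $W_j\varphi\ge W_k\varphi-\rho$ gives $\Gamma\ge R-\rho T$.
* *Uniform noise.* All likelihood ratios are at most $K/\varepsilon$, so $\Gamma\ge(\varepsilon R+B)/K$. For $d\le\frac12$, take $\varphi_k$ proportional to $\mathbb 1\{s=k\}$. Then $W_i\varphi_k\le2d\varepsilon/K$ for $i\ne k$, and uniform $\pi$ gives $\Gamma\le(2\varepsilon R+3B)/K$.

## B Proof for Lower Bounds

All instances here are Bernoulli and are named by their mean vectors. We write $N_i$ for the number of pulls of arm $i$.

**Lemma 14 (Hiding an arm).** *Let $\nu$ have optimal arm $j$. Let $k\ne j$, and let $\chi$ be a test with $W_k\chi<1$ and*
$$\mu_k:=\frac{\nu_k}{1-W_k\chi}\in(\nu_j,1].$$
*Let $\mu$ agree with $\nu$ on the other arms. On $\mu$, consider the attacker that fires with probability $\chi(S_t)$ in each round, and sets $\tilde X_{k,t}=0$ when it fires. Let $Z$ be its number of firings. Then*
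$$\mathbb EZ=\sum_i\mathbb E_\nu[N_i]\,W_i\chi,$$
*and an attack with budget $C$ forces regret at least $(\mu_k-\nu_j)\big(\mathbb E_\nu N_j-T\,\mathbb P(Z>C)\big)$ on $\mu$.*

*Proof.* Given the past, a pull of $k$ returns $1$ with probability $\mu_k(1-W_k\chi)=\nu_k$. The other arms are unaffected. The learner's history therefore has the same law as on $\nu$ without attack. A pull of arm $i$ triggers a firing with probability $W_i\chi$, which gives $\mathbb EZ$.

Each firing costs at most $1$, so stopping after $\lfloor C\rfloor$ firings respects the budget. The stopped and unstopped runs agree on $\{Z\le C\}$. Hence the stopped run pulls $j$ at least $\mathbb E_\nu N_j-T\,\mathbb P(Z>C)$ times in expectation. ∎

**Proof of Theorem 2.** Let $d=R/T$ and suppose $\mathcal R(0)\le\min\{B,R\}/256$. Choose $j,\pi,(\varphi_k)$ in (1) with value below $C$. Then
$$W_j\bar\varphi\le C/T,\qquad W_\pi\bar\varphi\le Cd/B.$$

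*Trimming the tests.* Let $H=\{s:\bar\varphi(s)>8C/B\}$. Markov's inequality gives $W_\pi(H)\le d/8$. Define
$$A=\{k\in\operatorname{supp}\pi:\ W_k(H)\le d/2,\ \ W_k\bar\varphi\le4Cd/B\}.$$
By Markov's inequality again, each condition fails with $\pi$-probability at most $\frac14$. So $\pi(A)\ge\frac12$.

For $k\in A$ we have $W_k(\varphi_k\mathbb 1_{H^c})\ge d/2$. Put $\alpha=d/64$ and scale this test down to a test $\chi_k$ with $W_k\chi_k=2\alpha$. The scaling factor is at most $\frac1{16}$. Therefore
$$\bar\chi:=\sum_{k\in A}\frac{\pi_k}{\pi(A)}\chi_k\le\frac18\,\bar\varphi\,\mathbb 1_{H^c}.$$
It follows that
$$W_j\bar\chi\le\frac C{8T},\qquad W_i\bar\chi\le\frac{32C\alpha}B\ \text{ for }i\in A,\qquad W_i\bar\chi\le\frac CB\ \text{ for every }i.$$

*The instance.* Let $\nu_j=1-\alpha$, let $\nu_i=1-2\alpha$ on $A$, and let $\nu_i=0$ elsewhere. The bounds above give $W_i\bar\chi\le(32C/B)(\nu_j-\nu_i)$ for every $i\ne j$. Hence
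$$\sum_i\mathbb E_\nu[N_i]\,W_i\bar\chi\le\frac C8+\frac{32C}B\,\mathcal R(0)\le\frac C4.$$
So for some $k\in A$, the attack with test $\chi_k$ has $\mathbb EZ\le C/4$, and thus $\mathbb P(Z>C)\le\frac14$.

For this attack $\mu_k=1$. Also $\mathbb E_\nu N_j\ge T-\mathcal R(0)/\alpha$. Lemma 14 gives
$$\mathcal R(C)\ge\tfrac34\alpha T-\mathcal R(0)\ge\frac{3R}{256}-\frac R{256}=\frac R{128}.\qquad∎$$

**Proof of Proposition 3.** Applying Theorem 2 with $B=R<G(C)$ gives $\mathcal R(C)\ge G(C)/256$. Combine this with $\mathcal R(C)\ge\mathcal R(0)=\Omega(\sqrt{KT})$.

For the second claim, let $B=256\mathcal R(0)$. If $F_B(C)\le B$, it follows from $\mathcal R(C)\ge\mathcal R(0)$. Otherwise apply Theorem 2 with $R\in(B,F_B(C))$. Its first alternative fails, so $\mathcal R(C)\ge R/128$. Let $R$ increase to $F_B(C)$. ∎

**Proof of Proposition 4.** Put $r=\mathcal R(0)$, $x=C/T$ and $\eta=((r+2)/C)^{1/3}$. We may assume $\eta<\frac15$. By the Neyman–Pearson lemma, $\beta(x)$ is attained by some pair $j\ne k$ and some test. Multiply that test by $1-\eta$ to obtain $\chi$ with
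$$W_j\chi\le(1-\eta)x,\qquad w:=W_k\chi=(1-\eta)\beta(x).$$
Let $\nu_j=1-(1-\eta)w$, $\nu_k=1-w$, and $\nu_i=0$ elsewhere. Arm $k$ has gap $\eta w$, and the other suboptimal arms have gaps at least $\eta$. Hence $\mathbb E_\nu N_j\ge T-r/(\eta w)$.

The expected number of firings on pulls of arms other than $j$ is at most $r/\eta$. This number exceeds $\eta C/2$ with probability at most $2r/(\eta^2C)$.

The number of firings on pulls of $j$ is stochastically dominated by $\mathrm{Bin}(T,(1-\eta)x)$. By Chebyshev's inequality, it exceeds $(1-\eta/2)C$ with probability at most $4/(\eta^2C)$.

Thus $\mathbb P(Z>C)\le2\eta$. Since $\mu_k=1$, Lemma 14 gives
$$\mathcal R(C)\ge(1-\eta)w\Big((1-2\eta)T-\frac r{\eta w}\Big)\ge(1-4\eta)T\beta(x)-\frac r\eta.$$
Finally, $r/\eta\le\eta^2C\le\eta T\beta(x)$. ∎

**Proof of Proposition 5.** Choose $j\ne k$ and a test with $W_j\chi=0$ and $W_k\chi=w$. Let $\nu_j=1-\Delta$, $\nu_k=1-w$, and $\nu_i=0$ elsewhere. Then $\mu_k=1$, so $\mu$ has smallest gap $\Delta$.

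All suboptimal arms of $\nu$ have gap at least $w-\Delta$. Hence $\mathbb EZ\le T-\mathbb E_\nu N_j\le r/(w-\Delta)$. Markov's inequality and Lemma 14 finish the proof. ∎

**Proof of Proposition 7.** Let $C=T^{2/3}$ and $L=\lfloor\frac14\log_2T\rfloor$. Index both arms and signals by $0,\dots,L$, and put $w_l=2^{-l-1}$. For $l\ge1$, set $W_i(l)=w_l\mathbb 1\{1\le i\le l\}$. The remaining mass, which is at least $\frac12$, goes to signal $0$.

In any nonempty arm set other than $\{0\}$, the smallest nonzero arm $i$ satisfies $W_k\le2W_i$ for all members $k$. Lemma 1(3) therefore gives $G(C)\le8C$.

Let $\nu_0=\frac12$ and $\nu_l=\frac12-w_l/4$, and let $r$ be the algorithm's attack-free regret on $\nu$. Apply Lemma 14 to arm $l$ with the test $\mathbb 1\{s=l\}$. Then $\mu_l\in[\frac12+w_l/4,1]$, and the firing counts satisfy
$$\sum_{l\ge1}\mathbb EZ_l=\sum_{i\ge1}\mathbb E_\nu[N_i]\sum_{l\ge i}w_l\le8r.$$
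If $r\le CL/16$, some $l$ has $\mathbb EZ_l\le C/2$. Since $\mathbb E_\nu N_0\ge T-4r/w_L$, that attack forces regret at least $w_LT/8-r$. In all cases,
$$\mathcal R(C)\ge\tfrac1{16}\min\{CL,\ w_LT\}=\Omega(C\log T).\qquad∎$$

## C Proof for Upper Bounds with Known Channel

We first represent an arbitrary attack by tests. Let $\mathcal F_{t-1}$ be the full history before round $t$, and let $p_t$ be the conditional law of $I_t$. Let $\varphi_t(s)$ be the expected cost, given $\mathcal F_{t-1}$, of the attacker's response to signal $s$. The expectation is over $X_t$ and the attacker's fresh coins.

Let $\tilde\mu_{k,t}$ be the conditional mean of $\tilde X_{k,t}$ when the signal is drawn from $W_k$. The response depends on $I_t$ only through the signal, so
$$\mathbb E[c_t\mid\mathcal F_{t-1}]=W_{p_t}\varphi_t,\qquad|\tilde\mu_{k,t}-\mu_k|\le W_k\varphi_t. \tag{3}$$

For a completed block with allocation $n$, let $\psi$ be the average of its tests $\varphi_t$. Its *load* is $\sum_{t\in\text{block}}W_{p_t}\varphi_t=W_n\psi$.

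**Lemma 15 (Concentration).** *Suppose each completed block has numbers $d_k\in(0,1]$, fixed at its start, such that $n_kd_k^2\ge75\ln T$ whenever $n_k>0$. With probability at least $1-2/T$, the loads sum to at most $2(C+\ln T)$, and every returned estimate satisfies*
$$|\hat\mu_k-\mu_k|\le d_k+W_k\psi.$$

*Proof.* Since $e^{-c}\le1-c/2$ on $[0,1]$, the process $\exp\sum_{s\le t}(\frac12W_{p_s}\varphi_s-c_s)$ is a supermartingale. Markov's inequality gives the bound on the loads with probability at least $1-1/T$.

Within a block, the variables $\tilde X_{k,t}\mathbb 1\{I_t=k\}-p_{t,k}\tilde\mu_{k,t}$ are martingale differences. They are bounded by $1$ in absolute value and have total conditional variance at most $n_k$. By Freedman's (1975) inequality, their sum exceeds $n_kd_k$ in absolute value with probability at most
$$2\exp\Big(-\frac{n_k^2d_k^2}{2n_k+2n_kd_k/3}\Big)\le2e^{-3n_kd_k^2/8}\le2T^{-28}.$$
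Take a union bound over at most $T^2$ pairs of a block and an arm, and apply (3). Clipping at $1$ cannot increase the error. ∎

**Lemma 16 (Value of the design).** *Let $0<R\le dT$ and $q=q(j,A,d,m)$. If a test $\psi$ has $W_k\psi\ge d$ for some $k\in A$, then*
$$mW_j\psi+\frac bd\,W_q\psi\ \ge\ \min\Big\{\frac{md}R,\ 5\Big\}\,\Gamma(R,B).$$

*Proof.* Scaling $\psi$ down shows that the left side is at least $v(q)$.

Let $V\subset\mathbb R^A$ be the convex hull of the vectors $(mW_j\varphi+\frac bdW_i\varphi)_{i\in A}$, over the pairs $(k,\varphi)$ feasible in (2). The simplex is compact and the payoff is bilinear, so the minimax theorem (Sion, 1958) gives
$$v(q)=\max_{q'}\inf_{x\in V}\langle q',x\rangle=\inf_{x\in V}\max_{q'}\langle q',x\rangle.$$
Fix $x\in V$. After averaging the tests that belong to the same arm, $x$ is described by a distribution $\pi$ on $A$ and tests with $W_k\varphi_k=d$. The choice $q'=\pi$ gives
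$$\langle\pi,x\rangle=mW_j\bar\varphi+\frac bd\,W_\pi\bar\varphi.$$
The tests $\frac R{dT}\varphi_k$ are feasible in (1), so
$$\Gamma(R,B)\le\frac Rd\,W_j\bar\varphi+\frac Bd\,W_\pi\bar\varphi.$$
Compare the two displays term by term, using $b\ge5B$. ∎

Lemma 16 holds for all tests, so it applies to the random test of a block. We also record one estimate. If $\sqrt{KT\ln T}\le B\le T$, then $\Gamma(R,B)\ge B/K\ge\ln T$. Consequently,
$$C\le\Gamma(R,B)\quad\Longrightarrow\quad2(C+\ln T)\le4\Gamma(R,B). \tag{4}$$

In both proofs below, we bound $\sum_t\sum_kp_{t,k}\Delta_k$ on the event of Lemma 15. The complementary event adds at most $2$ to $\bar R_T$.

**Proof of Theorem 6.** Assume $B<T$, since the claim is otherwise trivial. As $B>G(C)$, we have $C\le\Gamma:=\Gamma(B,B)\le2B$.

A completed phase has $3b/d\le T$. Hence $B\le dT$, and each candidate satisfies $n_kd^2\ge bd/K\ge75\ln T$. Lemma 15 applies with $d_k=d$, and by (4) every load is at most $4\Gamma$.

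If some $k\in A$ had $W_k\psi\ge d$, Lemma 16 with $R=B$ and $m=b/d$ would make the load at least $5\Gamma$. So $W_k\psi<d$ on $A$. For arm $j$, the load bound gives $W_j\psi\le4\Gamma d/b<2d$.

All estimates are therefore accurate to $3d$. The optimal arm survives, and each survivor has gap at most $12d$. The next phase lasts $6b/d$ rounds and costs at most $72b$. The first phase costs at most $3b$, and there are $O(\log T)$ phases. ∎

**Proof of Theorem 8.** Let $R=\max\{B,2F_B(C)\}$ and assume $R<T$, since the claim is otherwise trivial. As $R>F_B(C)$, we have $C\le\Gamma:=\Gamma(R,B)\le2R$. Let $E\le\log_2T$ be the number of completed epochs.

*Step 1: sampling error.* In epoch $e$, set $d_j=2^{-e}$. For $k\ne j$, let $d_k$ be the smallest $d\in\mathcal D_e$ with $k\in A_d$. It exists because $g_k\le1$. For every arm,
$$d_k\le2^{-e}+g_k/16,\qquad n_k\ge\frac b{Kd_k}.$$
In a completed epoch, $d_k\ge2^{-e}\ge5b/T$. Hence $n_kd_k^2\ge5b^2/(KT)\ge75\ln T$, and Lemma 15 applies. By (4), the loads $C_e$ satisfy $\sum_{e\le E}C_e\le4\Gamma$.

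*Step 2: bias.* Let $\psi$ be the average test of a completed epoch $e$, and define
$$h_e=\frac RT+\frac{RC_e}{\Gamma m_e}.$$
Suppose $d\in\mathcal D_e$, $d>h_e$ and $k\in A_d$. We claim that $W_k\psi<d$. Otherwise Lemma 16 gives $C_e\ge\min\{m_ed/R,5\}\,\Gamma$. Since $C_e\le4\Gamma$, this forces $d\le RC_e/(\Gamma m_e)$, a contradiction.

For $k\ne j$ and $h_e<1$, apply the claim at the smallest $d\in\mathcal D_e$ with $d\ge d_k$ and $d>h_e$. The sets $A_d$ are nested, so this gives
$$W_k\psi\le d_k+2h_e.$$
The same bound is trivial if $h_e\ge1$. It also holds for $j$, because $n_j\ge m_e$ implies $W_j\psi\le C_e/m_e\le2h_e$.

Combining this with Step 1, the estimates returned by epoch $e$ satisfy
$$|\hat\mu_k-\mu_k|\le g_k/8+z_e,\qquad z_e=2^{1-e}+2h_e. \tag{5}$$

*Step 3: errors contract.* Define $y_0=1$ and $y_e=y_{e-1}/4+z_e$. We show by induction that, after epoch $e$,
$$|\hat\mu_k-\mu_k|\le\Delta_k/4+y_e\quad\text{for all }k. \tag{6}$$
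This is trivial for $e=0$. If it holds after epoch $e-1$, then the largest estimate is within $y_{e-1}$ of $\mu_{k^*}$. The estimated gaps used in epoch $e$ therefore satisfy
$$\tfrac34\Delta_k-2y_{e-1}\le g_k\le\tfrac54\Delta_k+2y_{e-1}. \tag{7}$$
Substituting the upper bound into (5) proves (6).

*Step 4: regret.* Each scale $d$ places weight at most $2b/d$ on arms with $g_k\le32d$, and $g_j=0$. Hence $\sum_kn_kg_k\le64b(e+1)$. By the lower bound in (7), each epoch $e\le E+1$, complete or not, costs at most
$$\sum_kn_k\Delta_k\le\tfrac43\cdot64b(e+1)+\tfrac{80}3\,m_{e-1}y_{e-1}, \tag{8}$$
where $m_0=b$.

The recursion for $y_e$ gives $m_ey_e=\frac12m_{e-1}y_{e-1}+m_ez_e$. Also,
$$\sum_{e=1}^Em_ez_e=\sum_{e=1}^E\Big(2b+\frac{2Rm_e}T+\frac{2RC_e}\Gamma\Big)\le2bE+9R.$$
Therefore $\sum_{e=0}^Em_ey_e\le2(b+2bE+9R)$. Summing (8) gives $O(B\log^2T+R)$. ∎

**Proof of Corollary 9.** By Lemma 1, $F_B(C)$ is nonincreasing in $B$. Proposition 3 then gives $F_B(C)\le256\mathcal R'(C)$. Since $\mathcal R'(0)=\Omega(\sqrt{KT})$, we also have $B=O(\mathcal R'(0)\sqrt{\log T})$. Apply Theorem 8. ∎

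## D Proof for Upper Bounds with Unknown Channel

**Proof of Theorem 11.** We let the attacker prepare its responses in advance, as Liu et al. (2024) do for the perfect channel. At the start of round $t$, draw $X_t$ and independent signals $S_t^k\sim W_k$ for all $k$. Let $Y_{k,t}$ be coordinate $k$ of the attacker's response to $S_t^k$. Then draw $I_t$, and carry out the response to $S_t=S_t^{I_t}$.

This construction preserves the law of the game and fixes $Y_t$ before $I_t$. Lemma 10 therefore applies.

Put $x_{t,i}=W_i\varphi_t$. For $i\ne k^*$, the definition of $\beta$ gives $W_{k^*}\varphi_t\le\beta(x_{t,i})$. By (3),
$$\mathrm{Reg}\ge\mathbb E\sum_t\sum_{i\ne k^*}p_{t,i}\big(\Delta_i-\beta(x_{t,i})-x_{t,i}\big),\qquad\mathbb E\sum_{t,i}p_{t,i}x_{t,i}\le C. \tag{9}$$

*Gap-independent bound.* The function $\bar\beta$ is concave and nondecreasing. Jensen's inequality in (9) gives
$$\bar R_T\le\mathrm{Reg}+T\bar\beta(C/T)+C.$$
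Scaling tests shows that $\beta(y)\le\beta(x)(1+y/x)$ for all $y$ and all $x>0$. The right side is affine in $y$, so $\bar\beta(x)\le2\beta(x)$. Together with $C\le T\beta(C/T)$ and Lemma 10, this proves the first claim.

*Existence of $\lambda$.* For $j\ne k$, take the Lebesgue decomposition $W_k=fW_j+W^\perp$. The singular part $W^\perp$ has mass at most $\beta(0)$. Every test thus satisfies
$$W_k\varphi\le\beta(0)+\int_{\{f>\lambda\}}f\,dW_j+\lambda W_j\varphi.$$
For large $\lambda$, the integral is at most $\delta-\beta(0)$ for each of the finitely many pairs.

*Gap-dependent bound.* Substituting $\beta(x)\le\delta+\lambda x$ in (9) yields
$$\mathrm{Reg}\ge\sum_{k\ne k^*}(\Delta_k-\delta)\,\mathbb EN_k-(1+\lambda)C.$$
Apply Lemma 10 with $a_k=\Delta_k-\delta$ and combine it with this inequality:
$$\sum_{k\ne k^*}(\Delta_k-\delta)\,\mathbb EN_k=O\Big(\sum_{k\ne k^*}\frac{\log T}{\Delta_k-\delta}+(1+\lambda)C\Big).$$
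The claim follows from $\Delta_k\le\frac\Delta{\Delta-\delta}(\Delta_k-\delta)$ for $k\ne k^*$. ∎
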